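# Stealthy Secret Key Generation: A Multi-Letter Capacity Formula and the Cost of Stealth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key generation from a finite discrete memoryless source when the interactive public discussion must look like meaningless traffic that is independent of the warden's observation. Lin, Janda and Jorswieck showed that the classical bounds on the secret key capacity survive this stealth constraint. We give an exact multi-letter formula for the stealthy capacity. It holds for every finite source if the terminals may start from $O(\log n)$ shared secret bits, and it holds without an initial key whenever the keyless capacity is positive. We then derive a single-letter upper bound that sharpens the Gohari–Anantharam bound for this problem. It shows that stealth is not free: for some sources the ordinary capacity equals $I(X;Y|Z)>0$ while the stealthy capacity is zero. Finally, we give a single-letter sufficient condition for a positive keyless capacity. It covers every finite satellite source with a binary satellite symbol and $I(X;Y|Z)>0$, even when the warden has the best channel.

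## I. Introduction

A secret key hides the content of a transmission from a warden Willie, but the public discussion that produces the key may tell him that something is going on. There are two standard ways to conceal an activity. In *covert* communications it must look like silence, and the throughput typically obeys a square root law [2], [3]. In *stealthy* communications it must look like meaningless traffic, and positive rates are possible [4].

Lin, Janda and Jorswieck [1] carried the second notion over to the source model of secret key (SK) generation [5], [6], where Alice, Bob and Willie observe $X^n$, $Y^n$ and $Z^n$. Their main theorem bounds the stealthy SK capacity by

$$
\max\{I(X;Y)-I(X;Z),\ I(X;Y)-I(Y;Z)\}\le C_{SK}^{Eff}\le\min\{I(X;Y),\ I(X;Y|Z)\}. \tag{1}
$$

These are the classical bounds on the ordinary SK capacity $C_{SK}$, so stealth costs nothing when $X-Y-Z$. As noted in [1], equal bounds do not imply equal capacities, and the general case was left open.

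The subsequent papers [7], [8] obtain the same rates under a more-capable condition, and the capacity for Markov chains. Tahmasbi and Bloch [9] impose a similar requirement on the discussion, in a channel model with square-root throughput. On the converse side, every upper bound on $C_{SK}$ applies to $C_{SK}^{Eff}$, in particular that of Gohari and Anantharam [10] (see also [11]). We know of no earlier converse that uses the stealth constraint to go below $C_{SK}$.

Our contributions, all for finite alphabets, are the following.

- We replace (1) by an exact multi-letter formula (Theorem 1). It holds for every source given an initial key of $O(\log n)$ bits. Without an initial key, the capacity is either this same number or zero.
- We give single-letter bounds that sharpen both sides of (1). They determine the one-way capacity of every source, and the two-way capacity when $Y$ is a function of $X$ (Theorem 2, Corollary 1).
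- We exhibit sources with $C_{SK}=I(X;Y|Z)>0$ and zero stealthy capacity (Theorem 3). Thus our upper bound does not follow from any upper bound on $C_{SK}$.
- We give a single-letter condition under which the keyless capacity is positive and equals the formula (Theorem 4). For satellite sources with a binary satellite symbol, this yields the stealthy counterpart of the positivity theorem of Maurer and Wolf [12].

Several tools are borrowed. Encrypting reconciliation messages with earlier key is familiar from quantum key distribution [13], and passing key from block to block is used in covert communications [14]. The auxiliary receiver in our converse comes from [10]. Theorem 4 uses the parity-check protocol of Gander and Maurer [15], whose ordinary key rate was analyzed in [16]. We show that, after suitable local processing, its entire transcript is undetectable.

Section II introduces the model. Section III states and proves the main results. Section IV treats operation without an initial key, and Section V concludes.

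*Notation:* Logarithms have base 2, and $h$ is the binary entropy function. $X-Y-Z$ denotes a Markov chain, and $U^j=(U_1,\dots,U_j)$. Auxiliary random variables take finitely many values. We write $\|f\|=(\mathbb E f^2)^{1/2}$, and $|\Pi|$ for the length of a bit string $\Pi$. Signs $\pm1$ are identified with bits when convenient.

## II. Preliminaries and System Model

The triples $(X_i,Y_i,Z_i)$, $i\le n$, are i.i.d. with a pmf $P_{XYZ}$ on finite alphabets. Alice and Bob have private randomness $R_A$ and $R_B$, and may share an initial key $S$ that is uniform on $\{0,1\}^s$. These three variables are independent of each other and of the source.

The parties exchange public symbols $\mathbf F=(F_1,\dots,F_r)$ according to a fixed schedule, with no limit on $r$. Each symbol is a function of $S$, the earlier symbols, and the sender's observation and randomness. Finally, Alice computes $K\in\{0,1\}^k$ and Bob computes $\hat K$.

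A meaningless discussion is i.i.d. with a fully supported pmf $Q$ on a finite alphabet of at least two symbols. As in [1, (15)], it is independent of $Z^n$. In [1], $Q$ is uniform on $\mathcal X$. A sequence of schemes, one for each $n$, is *admissible* if

$$
P_e\triangleq\Pr(K\ne\hat K)\to0,\qquad 
\mathsf D\triangleq D\big(P_{KZ^n\mathbf F}\,\|\,P_{\rm Unif}\times P_Z^n\times Q^r\big)\to0. \tag{2}
$$

The second condition combines uniformity, strong secrecy and stealth, as in [1, (9)]. We consider two capacities.

- $C_{SK}^{Eff}$ is the supremum of $\liminf k/n$ over admissible sequences with $s=0$.
- $C_{SK}^{+}$ is the supremum of the net rate $\liminf (k-s)/n$ over admissible sequences with $s=O(n)$.

The second matches the complete system of [1], which starts from a one-time initial key and carries key from round to round.

**Lemma 1.** *Any scheme for $Q$ can be turned into a scheme for any other such pmf $Q'$, with the same $n,k,s,P_e$ and with $\mathsf D$ increased by at most $1/n$.*

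*Proof.* The atoms of $Q'^b$ tend to zero as $b\to\infty$. For large $b$ we can therefore partition the words of length $b$ into cells, indexed by the old symbols $f$, whose probabilities $\tilde Q(f)$ satisfy $|\log(Q(f)/\tilde Q(f))|\le1/(rn)$. To send $f$, draw a word from $Q'^b$ conditioned on cell $f$. The new divergence equals $D(P_{KZ^n\mathbf F}\|P_{\rm Unif}\times P_Z^n\times\tilde Q^r)\le\mathsf D+1/n$. ∎

From now on, $Q$ is uniform on $\{0,1\}$. For a bit string $\Pi$ of fixed length, define the *deficiency*

$$d(\Pi|E)\triangleq|\Pi|-H(\Pi|E)\ge0 .$$

Then $\mathsf D=d(K,\mathbf F|Z^n)$. We use three elementary properties, the last of which follows from Fano's inequality.

- **(D1)** $d(\Pi,\Pi'|E)=d(\Pi|E)+d(\Pi'|\Pi,E)$.
- **(D2)** $d(\Pi|E)\le d(\Pi|E,E')\le d(\Pi|E)+H(E')$.
- **(D3)** If $|\Pi|=|\Pi'|$ and $\Pr(\Pi\ne\Pi')\le p\le1/2$, then $|d(\Pi|E)-d(\Pi'|E)|\le h(p)+p|\Pi|$.

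We also use Slepian–Wolf coding and privacy amplification in the following standard form.

**Lemma 2** ([17], [18]). *Let $(A,B)$ be a finite pair and $\eta>0$. There is $c>0$ such that, for all large $m$, the following holds on average over a uniformly random map $\beta:\mathcal A^m\to\{0,1\}^b$.*

1. *If $b\ge m(H(A|B)+\eta)$, then $A^m$ can be decoded from $(\beta(A^m),B^m)$ with error probability at most $2^{-cm}$.*
2. *If $b\le m(H(A|B)-\eta)$, then $d(\beta(A^m)|B^m)\le2^{-cm}$.*

**Definition 1.** A sequence $\mathbf U=(U_1,\dots,U_t)$ is *interactive* for $(X,Y,Z)$ if each $U_j$ is either Alice's, meaning $U_j-(X,U^{j-1})-(Y,Z)$, or Bob's, meaning $U_j-(Y,U^{j-1})-(X,Z)$. Its *value* is

$$\Delta(\mathbf U)\triangleq I(X;Y)-I(X;Y|\mathbf U)-I(\mathbf U;Z).$$

Let $G_n$ be the supremum of the values of interactive sequences for $(X^n,Y^n,Z^n)$.

Values add over independent blocks, and $0\le G_n\le nI(X;Y)$. Hence $G\triangleq\lim_n G_n/n$ exists and equals $\sup_nG_n/n$.

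Let $T_j$ be the observation of the *receiver* of $U_j$, so $T_j=Y$ if $U_j$ is Alice's and $T_j=X$ otherwise. The chain rule gives $I(X;Y|U^{j-1})-I(X;Y|U^j)=I(U_j;T_j|U^{j-1})$. Therefore

$$
\Delta(\mathbf U)=\sum_jI(U_j;T_j|U^{j-1})-I(\mathbf U;Z)
=H(\mathbf U|Z)-\sum_jH(U_j|T_j,U^{j-1}). \tag{3}
$$

**Definition 2.** A source is *self-starting* if it has an admissible sequence with $s=0$ and $k/\log n\to\infty$.

## III. Main Result and Proof

**Theorem 1.** *For every finite source,*

$$
C_{SK}^{+}=G=I(X;Y)-\lim_{n\to\infty}\frac1n\inf_{\mathbf U}\big[I(X^n;Y^n|\mathbf U)+I(\mathbf U;Z^n)\big], \tag{4}
$$

*where $\mathbf U$ ranges over interactive sequences for $(X^n,Y^n,Z^n)$. Every rate below $G$ is achievable with $s=O(\log n)$.*

*If the source is self-starting, then $C_{SK}^{Eff}=G>0$. Otherwise $C_{SK}^{Eff}=0$. In particular, $C_{SK}^{Eff}=G$ whenever $C_{SK}^{Eff}>0$.*

**Remark 1.** The first expression in (3) resembles the lower bound on $C_{SK}$ in [10]. There, any number of initial messages may be left out of the account. Under stealth, everything that the discussion reveals about $Z^n$ must be paid for. Example 2 shows that $G$ cannot be replaced by $G_1$.

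For single-letter bounds, let

$$R_\to\triangleq\sup_{U-X-(Y,Z)}\big[I(U;Y)-I(U;Z)\big],$$

let $R_\leftarrow$ be the same quantity with $X$ and $Y$ exchanged, and let

$$
\bar C\triangleq\inf_{P_{J|XYZ}}\Big\{I(X;Y|J)+\sup_{V-(X,Y)-(J,Z)}\big[I(V;J)-I(V;Z)\big]\Big\}. \tag{5}
$$

**Theorem 2.** *For every finite source,*

$$\max\{R_\to,R_\leftarrow\}\le C_{SK}^{Eff}\le C_{SK}^{+}\le\bar C.$$

*If the left side is positive, then $C_{SK}^{Eff}=G\ge G_1$. If only Alice may speak, the capacity is $R_\to$, with or without an initial key.*

**Remark 2.** The choices $U=X$ and $U=Y$ give the lower bound in (1). A constant $J$ and $J=Z$ give the upper bound. The Gohari–Anantharam bound [10], [11, (17)] is (5) with the bracket replaced by $I(V;J|V')-I(V;Z|V')$, maximized also over $V'$ with $V'-V-(X,Y)-(J,Z)$. Thus $\bar C$ never exceeds it.

Taking $J=Y$ in (5) gives the following.

**Corollary 1.** *If $Y$ is a function of $X$, then $C_{SK}^{Eff}=C_{SK}^{+}=R_\to$, whatever $Z$ is.*

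The next result answers the question raised in [1]. A warden who sees an arbitrarily small fraction of the samples can rule out every positive stealthy key rate.

**Theorem 3.** *Let $q\ge2$ be an integer and let $\Sigma$ be uniform on $\{\pm1\}$. Independently, each of $X$ and $Y$ equals $\Sigma$ with probability $2^{-q}$ and equals $0$ otherwise. Independently of these, $Z=(X,Y)$ with probability $1/q$, and $Z$ is an erasure symbol otherwise. Then*

$$C_{SK}=I(X;Y|Z)=(1-1/q)\,I(X;Y)>0,\qquad C_{SK}^{Eff}=C_{SK}^{+}=\bar C=0 .$$

The three subsections below contain the proofs.

### A. Lower Bounds

*1) One-way discussion.* Fix $U-X-(Y,Z)$ with $I(U;Y)>I(U;Z)$, and a small $\eta>0$. Alice generates $U^n$ and maps it to $\lfloor n(H(U|Z)-\eta)\rfloor$ bits. She announces the first $\lceil n(H(U|Y)+\eta)\rceil$ bits and keeps the rest as $K$. By Lemma 2, some map makes both $P_e$ and $\mathsf D$ exponentially small. The rate tends to $I(U;Y)-I(U;Z)-2\eta$, so $C_{SK}^{Eff}\ge R_\to$.

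The same argument gives $R_\leftarrow$. There, (D3) transfers the deficiency bound from Bob's key to Alice's estimate of it.

*2) Expanding a short key.* The following lemma allows the initial key to be imperfect.

**Lemma 3.** *Let $0<R<G$. For all large $n$ there is a scheme that uses an initial string $S_0$ of $\ell=O(\log n)$ bits, has $r+k=O(n)$ and $k\ge nR$, and has the following property. Suppose that both parties hold the same $S_0$, and that $(S_0,E)$ is independent of the samples and private randomness used by the scheme. Then $P_e\to0$ and*

$$d(K,\mathbf F|Z^n,E)\le d(S_0|E)+o(1).$$

*Proof.* By treating a fixed number of samples as one, we may assume that $\Delta(\mathbf U)>R$ for some $\mathbf U=(U_1,\dots,U_t)$ that is interactive for $(X,Y,Z)$. Choose $\eta>0$ with $\Delta(\mathbf U)-(t+2)\eta>R$.

*One block.* Consider $m$ samples. For $j=1,\dots,t$, the sender of $U_j$ generates $m$ copies of it, letter by letter, from its observations and its copies of the earlier variables. It sends a bin index of $\lceil m(H(U_j|T_j,U^{j-1})+\eta)\rceil$ bits, and the receiver decodes. Let $M$ be the concatenation of these indices, and let $\ell=|M|$.

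Both parties then apply the same map to their copies of the $t$ sequences. They obtain strings $W$ and $\hat W$ of $\lfloor m(H(\mathbf U|Z)-\eta)\rfloor$ bits.

Compare this with a run in which each decoded sequence is replaced by the true one. In that run all variables are i.i.d. across the $m$ letters. The two runs coincide unless one of the $t$ decoders fails in the second. By Lemma 2 and (D3), the maps can be chosen so that, for some $c'>0$ and all large $m$,

$$\Pr(W\ne\hat W)\le2^{-c'm},\qquad d(W|Z^m)\le2^{-c'm}. \tag{6}$$

Note that $W$ is not required to be secret from $M$. By (3), $|W|-\ell\ge m(R+\eta/2)$ for large $m$.

*Chaining.* Take $m=\lceil3(\log n)/c'\rceil$ and $N=\lfloor n/m\rfloor$ blocks. In block $i$ the parties run the above protocol, but each encrypts and decrypts with its own copy of a one-time pad $S_{i-1}$. They split $W_i=(S_i,K_i)$ with $|S_i|=\ell$. The final key is $K=(K_1,\dots,K_N)$, which has at least $nR$ bits for large $n$.

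First suppose that Bob is handed Alice's $S_{i-1}$ before each block $i$. Then decryption is exact, and the transcript of block $i$ is $M_i\oplus S_{i-1}$. The tuples $(M_i,W_i,\hat W_i,Z_{(i)})$ are i.i.d. and independent of $(S_0,E)$, where $Z_{(i)}$ denotes Willie's samples in block $i$.

Let $\Pi_i$ collect the transcripts and keys $K_1,\dots,K_i$ of the first $i$ blocks. Put $E_i=(E,Z_{(1)},\dots,Z_{(i)})$. Then

$$
\begin{aligned}
d(\Pi_i,S_i|E_i)&\overset{(a)}=d(W_i|E_i)+d(\Pi_{i-1},M_i\oplus S_{i-1}|E_i,W_i)\\
&\overset{(b)}\le d(W_i|E_i)+d(\Pi_{i-1},S_{i-1}|E_i,W_i,M_i)\\
&\overset{(c)}\le2^{-c'm}+d(\Pi_{i-1},S_{i-1}|E_{i-1}),
\end{aligned}
$$

where (a) is (D1); (b) conditions on $M_i$ and uses (D2); and (c) uses (6) and the independence of block $i$ from the past. Hence $d(\Pi_N|E_N)\le d(S_0|E)+n^{-2}$.

The actual run coincides with this one, and has $K=\hat K$, except with probability at most $N2^{-c'm}\le n^{-2}$. Since $|\Pi_N|=O(n)$, (D3) completes the proof. ∎

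With a uniform $S_0$ and a constant $E$, Lemma 3 gives $C_{SK}^{+}\ge G$ using $s=O(\log n)$.

*3) Removing the initial key.* Suppose the source is self-starting, and let $0<R<G$. The parties cannot simply feed a short generated key into Lemma 3. Their keys might differ with a probability that vanishes only slowly, and a long discussion with mismatched pads could then make $\mathsf D$ large. We therefore insert a check.

Let $v=\lceil2\log n\rceil$. The parties run the keyless scheme of Definition 2 on the first $\lfloor\sqrt n\rfloor$ samples, with transcript $\mathbf F_0$. Alice keeps $2v+\ell$ key bits $W=(W_1,W_2,S_0)$ with $|W_1|=|W_2|=v$. Bob keeps the corresponding bits $\hat W$. With $E=(Z^n,\mathbf F_0)$, (D1) gives

$$d(\mathbf F_0|Z^n)+d(W|E)\to0,\qquad p\triangleq\Pr(W\ne\hat W)\to0 .$$

They continue as follows.

1. Alice announces a uniformly random binary $v\times(v+\ell)$ matrix $\Gamma$, and the tag $W_1\oplus\Gamma\cdot(W_2,S_0)$.
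2. Bob accepts if the tag is consistent with $\hat W$. If he accepts, he replies with $\hat W_2$. Otherwise he replies with $v$ coin flips.
3. Alice accepts if the reply equals $W_2$.
4. A party that has accepted runs the scheme of Lemma 3 on the remaining samples, with its copy of $S_0$. A party that has rejected fills its remaining slots and its key with coin flips.

Let $\Pi$ consist of the transcript of these steps and Alice's final key, so $|\Pi|=O(n)$. Let $\Pi^*$ be the same string in the run where $\hat W$ is replaced by $W$.

In that run both parties accept, and the check messages together with $S_0$ are a bijective image of $(\Gamma,W)$. Apply Lemma 3, with the first-phase view of Willie and the check messages as side information. By (D1),

$$d(\Pi^*|E)\le d(W|E)+o(1)\to0 .$$

Let $\Xi$ be the indicator of $W\ne\hat W$. Define $\Pi'=\Pi^*$ if $\Xi=0$. If $\Xi=1$, let $\Pi'$ be the message of step 1 followed by coin flips.

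Given $\Xi=1$, Bob accepts with probability at most $2^{-v}$. If he rejects, Alice accepts with probability $2^{-v}$. So the strings can be coupled with $\Pr(\Pi\ne\Pi')\le2n^{-2}$. Thus

$$
d(\Pi|E)\overset{(a)}\le d(\Pi'|E,\Xi)+o(1)\overset{(b)}\le d(\Pi^*|E,\Xi)+o(1)\overset{(c)}\le d(\Pi^*|E)+h(p)+o(1),
$$

where (a) is by (D3) and (D2); (b) holds because, for each value of $\Xi$, the string $\Pi'$ is an initial part of $\Pi^*$ padded with fresh uniform bits; and (c) is by (D2).

Hence $\mathsf D=d(\mathbf F_0|Z^n)+d(\Pi|E)\to0$. Also $P_e\le p+o(1)$. This proves $C_{SK}^{Eff}\ge G$ for self-starting sources.

### B. Upper Bounds

*1) The multi-letter converse.* Consider any scheme. Conditioning on $(S,F^j)$ multiplies the joint pmf of the source and the private randomness by a function of $(x^n,r_A)$ and a function of $(y^n,r_B)$. Hence

$$R_A-(X^n,S,F^j)-(Y^n,Z^n,R_B),$$

and the symmetric chain holds for $R_B$. It follows that $\mathbf U=(S,F_1,\dots,F_r,K)$ is interactive for $(X^n,Y^n,Z^n)$, with $S$ and $K$ counted as Alice's. We have

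$$
\begin{aligned}
\Delta(\mathbf U)&\overset{(a)}\ge I(K;Y^n|S,\mathbf F)-I(S,\mathbf F,K;Z^n)\\
&\overset{(b)}\ge H(K|S,\mathbf F)-1-P_ek-I(K,\mathbf F;Z^n)-H(S|K,\mathbf F)\\
&=H(K|\mathbf F)-I(K,\mathbf F;Z^n)-H(S|\mathbf F)-1-P_ek\\
&\overset{(c)}\ge(1-P_e)k-s-1-\mathsf D,
\end{aligned} \tag{7}
$$

where (a) keeps only the last term of the first sum in (3); (b) uses $K-(Y^n,S,\mathbf F)-\hat K$ and Fano's inequality; and (c) uses $\mathsf D\ge k-H(K|\mathbf F)+I(K,\mathbf F;Z^n)$.

Since $\Delta(\mathbf U)\le G_n\le nG$, an admissible sequence with $s=O(n)$ has $k=O(n)$ and $k-s\le nG+o(n)$. Thus $C_{SK}^{Eff}\le C_{SK}^{+}\le G$.

For a self-starting source, (7) gives $G_n>0$ for large $n$, so $G>0$. A source with $C_{SK}^{Eff}>0$ is self-starting by definition. This completes the proof of Theorem 1.

*2) The single-letter converse.* We need the following standard telescoping bound (cf. [17]).

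**Lemma 4.** *Let $(A_i,J_i,Z_i)$, $i\le n$, be i.i.d. copies of $(A,J,Z)$, and let $\Pi-A^n-(J^n,Z^n)$. Then*

$$I(\Pi;J^n)-I(\Pi;Z^n)\le n\sup_{V-A-(J,Z)}\big[I(V;J)-I(V;Z)\big].$$

*Proof.* Put $V_i=(\Pi,J^{i-1},Z_{i+1}^n)$, so that $V_i-A_i-(J_i,Z_i)$. By independence of the letters,

$$I(\Pi;J^i,Z_{i+1}^n)-I(\Pi;J^{i-1},Z_i^n)=I(V_i;J_i)-I(V_i;Z_i).$$

Sum over $i$. ∎

Let $\mathbf U$ be interactive for $(X^n,Y^n,Z^n)$, and generate $J^n$ memorylessly through $P_{J|XYZ}$. Then $\mathbf U-(X^n,Y^n)-(J^n,Z^n)$, and

$$
\begin{aligned}
I(X^n;Y^n)-I(X^n;Y^n|\mathbf U)&=I(\mathbf U;X^n)+I(\mathbf U;Y^n)-I(\mathbf U;X^n,Y^n)\\
&\le I(\mathbf U;X^n,J^n)+I(\mathbf U;Y^n,J^n)-I(\mathbf U;X^n,Y^n,J^n)\\
&=I(\mathbf U;J^n)+I(X^n;Y^n|J^n)-I(X^n;Y^n|J^n,\mathbf U)\\
&\le I(\mathbf U;J^n)+nI(X;Y|J).
\end{aligned}
$$

Subtract $I(\mathbf U;Z^n)$ and apply Lemma 4 with $A=(X,Y)$. This gives $G\le\bar C$.

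If only Alice speaks, the sequence in (7) satisfies $\mathbf U-X^n-(Y^n,Z^n)$, so $\Delta(\mathbf U)=I(\mathbf U;Y^n)-I(\mathbf U;Z^n)$. Lemma 4 with $A=X$ and $J=Y$ bounds this by $nR_\to$. Together with Section III-A and Theorem 1, this proves Theorem 2.

### C. Proof of Theorem 3

Put $\delta=2^{-q}$. Then $I(X;Y)=\delta^2$ and $I(X;Y|Z)=(1-1/q)\delta^2$.

Without the stealth constraint, the parties announce $|X_i|$ and $|Y_i|$. Both then know $A_i=\Sigma_i|X_iY_i|$, and $H(A\,|\,Z,|X|,|Y|)=(1-1/q)\delta^2$. Lemma 2 achieves this key rate. It is optimal because $C_{SK}\le I(X;Y|Z)$ [5], [6].

For the stealthy capacity, take $J=\Sigma$ in (5), so that $I(X;Y|J)=0$. Every $V$ in (5) satisfies $I(V;Z)=I(V;X,Y)/q$. It therefore suffices to show

$$q\,I(V;\Sigma)\le I(V;X,Y). \tag{8}$$

Let $\pi=\Pr((X,Y)\ne(0,0))\le2^{1-q}$. We generate signs $\Sigma_1',\dots,\Sigma_q'$ from $(X,Y)$, conditionally independently of $V$. If $(X,Y)\ne(0,0)$, they all equal the common sign of the nonzero entries. Otherwise they are drawn from

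$$\nu(\sigma)=\frac{2^{-q}-\frac\pi2\,\mathbf 1\{\sigma_1=\dots=\sigma_q\}}{1-\pi},\qquad \sigma\in\{\pm1\}^q .$$

This is a pmf because $\pi/2\le2^{-q}$. By construction, the $q$ signs are unconditionally i.i.d. and uniform.

Moreover, $\nu$ is invariant under $\sigma\mapsto-\sigma$, so its marginals are uniform. Hence each $(V,X,Y,\Sigma_i')$ has the same law as $(V,X,Y,\Sigma)$. By independence of the signs and data processing,

$$q\,I(V;\Sigma)=\sum_iI(V;\Sigma_i')\le I(V;\Sigma_1',\dots,\Sigma_q')\le I(V;X,Y).$$

This is (8). So $\bar C=0$, and Theorem 2 finishes the proof. ∎

## IV. On the Sufficient Conditions for Keyless Operation

By Theorem 2, a source is self-starting if one of its one-way rates is positive. We now give a condition that can hold when both are zero.

**Definition 3.** A source has a *correlation advantage* if there are zero-mean real functions $\phi(X)$ and $\psi(Y)$ with

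$$\mathbb E[\phi\psi]>\big\|\mathbb E[\phi|Z]\big\|\cdot\big\|\mathbb E[\psi|Z]\big\|. \tag{9}$$

For nonconstant binary $X,Y,Z$, this reads $|\rho_{XY}|>|\rho_{XZ}\rho_{YZ}|$ in terms of correlation coefficients.

**Theorem 4.** *A finite source with a correlation advantage is self-starting. Hence $C_{SK}^{Eff}=G>0$.*

The proof is a reduction to one special source. A $\rho$-*pair* is a pair $(A,B)$ of uniform signs with $\mathbb E[AB]=\rho$. In the doubly symmetric binary erasure source $\mathrm{DSBE}(\rho,\lambda)$, Alice and Bob observe a $\rho$-pair. Willie sees the pair with probability $\lambda$ and an erasure otherwise. The following lemma is proved in Appendix I.

**Lemma 5.** *Fix $\theta\in(0,1/8]$, and let $\lambda=\rho^{1+8\theta}$ with $\rho\to0$. There are keyless schemes on $N=\lceil\rho^{-2-2\theta}\rceil$ samples of $\mathrm{DSBE}(\rho,\lambda)$ with $k=\lfloor\rho^{-\theta}\rfloor$, $P_e\to0$ and $\mathsf D\to0$. Moreover, these sources have $G\ge(1-o(1))I(A;B)$.*

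*Proof of Theorem 4.* Write $\gamma=\mathbb E[\phi\psi]$ for the current choice of functions. By (9), replacing $(\phi,\psi)$ by $(a\phi,\psi/a)$ for a suitable $a>0$ makes both $\|\mathbb E[\phi|Z]\|^2$ and $\|\mathbb E[\psi|Z]\|^2$ smaller than $\gamma$.

Next multiply both functions by a small $b>0$. These three quantities scale as $b^2$, whereas $\|\mathbb E[\phi\psi|Z]\|^2$ scales as $b^4$. We may thus assume that $|\phi|,|\psi|\le1/2$ and

$$\mu\triangleq\max\big\{\|\mathbb E[\phi|Z]\|^2,\ \|\mathbb E[\psi|Z]\|^2,\ \|\mathbb E[\phi\psi|Z]\|^2\big\}<\gamma\le1/4 .$$

Choose $\theta\in(0,1/8]$ with $\mu<\gamma^{1+8\theta}$.

From $m$ samples, Alice privately draws a sign $A$ with mean $\prod_i\phi(X_i)$. Bob draws a sign $B$ with mean $\prod_i\psi(Y_i)$. Then $(A,B)$ is a $\rho$-pair with $\rho=\gamma^m$. The conditional means of $A$, $B$ and $AB$ given $Z^m$ factor over the samples, so each has norm at most $\mu^{m/2}$.

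Let $P$ be the law of $(A,B)$, so $P\ge3/16$ everywhere. For any pmf $P'$ on $\{\pm1\}^2$, the Walsh expansion gives

$$\frac{P'}{P}-1=c_1A+c_2B+c_3(AB-\rho),\qquad|c_i|\le\tfrac43\|P'-P\|_1 .$$

The conditional mean of this function given $Z^m$ therefore has norm at most $4\mu^{m/2}\|P'-P\|_1$.

Pass $P'$ and $P$ through the channel from $(A,B)$ to $Z^m$. The square of the norm just bounded is the $\chi^2$-divergence of the outputs. In nats, $D\le\chi^2$ and Pinsker's inequality give

$$D(P'_{Z^m}\|P_{Z^m})\le16\mu^m\|P'-P\|_1^2\le32\mu^mD(P'\|P).$$

For large $m$ we have $32\mu^m\le\lambda\triangleq\rho^{1+8\theta}$. Let $\tilde Z$ reveal $(A,B)$ with probability $\lambda$, and be an erasure otherwise. For every $V-(A,B)-(Z^m,\tilde Z)$, averaging the last display over $V$ gives

$$I(V;Z^m)\le\lambda I(V;A,B)=I(V;\tilde Z).$$

Now run the scheme of Lemma 5 on $N$ independent copies of $(A,B)$. By Lemma 4, $I(K,\mathbf F;Z^{mN})\le I(K,\mathbf F;\tilde Z^N)$. So $\mathsf D$ is no larger than it is against the erasure warden, and $P_e$ is unchanged.

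For large $m$ the scheme uses $mN\le\gamma^{-3m}$ samples. Given $n$, take the largest $m$ with $\gamma^{-3m}\le n$. Then $k$ is of order $n^{\theta/3}$, so the source is self-starting. ∎

**Corollary 2.** *Suppose that the finite variables $X,Y,Z$ are conditionally independent given a binary variable $\Sigma$. Then $C_{SK}^{Eff}=G$, and this capacity is positive if and only if $I(X;Y|Z)>0$.*

*Proof.* If $I(X;Y|Z)=0$, then $G=0$ by Theorem 2. Otherwise $\Sigma$ is not a function of $Z$, and neither $X$ nor $Y$ is independent of $\Sigma$.

Normalize $\Sigma$ to zero mean and unit variance, and take $\phi=\mathbb E[\Sigma|X]$ and $\psi=\mathbb E[\Sigma|Y]$. Since $\Sigma$ is binary, $\mathbb E[\phi|\Sigma]=u\Sigma$ and $\mathbb E[\psi|\Sigma]=w\Sigma$, with $u=\|\phi\|^2>0$ and $w=\|\psi\|^2>0$. The left side of (9) is $uw$. The right side is $uw\|\mathbb E[\Sigma|Z]\|^2<uw$. Apply Theorem 4. ∎

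*Example 1:* In Maurer's satellite model [5], a uniform bit is sent through three independent binary symmetric channels with crossover probabilities in $(0,1/2)$. If Willie's channel is the best of the three, then $R_\to=R_\leftarrow=0$ and the lower bound in (1) gives nothing. Corollary 2 nevertheless gives $C_{SK}^{Eff}>0$.

*Example 2:* Consider $\mathrm{DSBE}(\rho,\lambda)$ with $0<\rho<1$. With $\phi=X$ and $\psi=Y$, condition (9) reads $\lambda<\rho$.

For a $\rho$-pair, every interactive $\mathbf U$ satisfies

$$I(X;Y)-I(X;Y|\mathbf U)\le\rho^2I(\mathbf U;X,Y);$$

see [19] and [20, (19) and Lemma 1]. Since $I(\mathbf U;Z)=\lambda I(\mathbf U;X,Y)$, we get

$$G_1=0<C_{SK}^{Eff}\qquad\text{for }\rho^2\le\lambda<\rho .$$

So the limit in (4) cannot be replaced by its first term. An analogous effect for $C_{SK}$ was found in [11].

For $\lambda=\rho^{3/2}$ and $\rho\to0$, Lemma 5 gives $C_{SK}^{Eff}=(1-o(1))I(X;Y)$, although the lower bound in (1) is not positive. Together with Theorem 3, this shows that either side of (1) can miss the capacity by almost all of $I(X;Y)$.

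## V. Conclusion

We determined the stealthy SK capacity of finite sources in multi-letter form. The formula holds for all such sources given a logarithmic initial key, and without an initial key whenever the keyless capacity is positive. Stealth can remove the entire key rate. For satellite sources with a binary satellite symbol, however, a positive rate always survives if one was possible without stealth.

Two questions remain open. We do not know whether $G>0$ implies that a source is self-starting, that is, whether an initial key is ever necessary. For $\mathrm{DSBE}(\rho,\lambda)$, the ordinary capacity is positive exactly when $\lambda<2\rho/(1+\rho)$ [12], and we do not know whether the stealthy capacity is positive for $\rho\le\lambda<2\rho/(1+\rho)$.

## Appendix I. Proof of Lemma 5

*Parameters.* Let $t$ be the integer with $\rho^{4\theta}/2<2^t\rho\le\rho^{4\theta}$. Then $t\to\infty$ and $t=O(\log(1/\rho))$. Define $\rho_0=\rho$, $N_0=N$ and

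$$\rho_{j+1}=\frac{2\rho_j}{1+\rho_j^2},\qquad N_{j+1}=\Big\lfloor\tfrac12(1-t^{-2})\lfloor N_j/2\rfloor\Big\rfloor .$$

We have $\rho_j=\tanh(2^j\operatorname{artanh}\rho)\le2^j\rho$ and $\rho_t=(1-o(1))2^t\rho$. Also $N_j\le4^{-j}N$ and $N_t\ge(1-1/t)4^{-t}N-3$. Since $4^{-t}N\ge\rho^{-10\theta}$, it follows that

$$N_t\ge(1-o(1))\rho^{-10\theta},\qquad N_t\rho_t^2=(1-o(1))N\rho^2=(1-o(1))\rho^{-2\theta}. \tag{10}$$

*Scheme.* At the start of round $j=0,\dots,t-1$, the parties hold $N_j$ pairs. They form $\lfloor N_j/2\rfloor$ couples of consecutive pairs $(A,B),(A',B')$. For each couple, Alice announces $AA'$ and Bob announces $BB'$. If the two signs agree, $(A,B)$ survives.

The first $N_{j+1}$ survivors enter the next round. If there are too few, the parties abort, and all remaining public bits and key bits are coin flips.

After round $t-1$, Alice draws a uniform $K\in\{\pm1\}^k$ and assigns $L=\lfloor N_t/k\rfloor$ of the remaining pairs to each $K_i$. For each of these pairs she announces $K_iA$. Bob multiplies by $B$ and takes a majority vote.

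*Reliability.* For two independent $\rho_j$-pairs, $(AA',BB')$ is a $\rho_j^2$-pair. Given $AA'=BB'=\sigma$, for either sign $\sigma$, the law of $(A,B)$ is proportional to $(1+\rho_jab)^2$. It is therefore a $\rho_{j+1}$-pair.

By induction, given any earlier transcript without an abort, the pairs entering round $j$ are independent $\rho_j$-pairs. Each couple yields a survivor with probability at least $1/2$. Hoeffding's inequality and (10) give

$$P_e\le t\exp\big(-N_t/(2t^4)\big)+k\exp\big(-L\rho_t^2/2\big)\to0 .$$

*Effective secrecy.* A pair entering round $j$ descends from $2^j$ original samples, namely those that were coupled to produce it. These sets of samples are disjoint and are determined by the earlier transcript. Call a pair *exposed* if Willie saw at least one sample in its set.

The erasure pattern is independent of the transcript. So, given the transcript, the pairs are exposed independently, each with probability at most $\lambda_j\triangleq2^j\lambda$.

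Now condition on $Z^N$ and on an earlier transcript without an abort. Given $Z^N$, the samples are independent. The transcript imposes parity constraints, each of which lies within one of the sets or outside all of them. Hence the current pairs remain independent, and an unexposed pair is still a $\rho_j$-pair.

An $x$-pair has deficiency $1-h(\frac{1+x}2)\le x^2$. The two announced signs of a couple therefore have the following deficiency.

- If neither pair is exposed, it is at most $\rho_j^4$.
- If exactly one pair is exposed, it is at most $\rho_j^2$, because multiplying a $\rho_j$-pair by an independent pair of signs cannot lower its entropy.
- If both pairs are exposed, it is at most $2$.

The mean deficiency per couple is thus at most $\rho_j^4+2\lambda_j\rho_j^2+2\lambda_j^2\le2(\rho_j^2+\lambda_j)^2$. Bits sent after an abort contribute nothing. Given $Z^N$ and the earlier rounds, round $j$ consequently has deficiency at most

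$$N_j(\rho_j^2+\lambda_j)^2\le N(2^j\rho^2+\lambda)^2\le4N\rho^{2+8\theta}\le8\rho^{6\theta}.$$

The key and the last message together are a bijective image of $K$ and the signs $A$ that were used. Their conditional deficiency is at most the expected number of exposed final pairs, which is at most

$$N_t\lambda_t\le2^{-t}N\lambda\le4\rho^{2\theta}.$$

By (D1),

$$\mathsf D\le8t\rho^{6\theta}+4\rho^{2\theta}\to0 .$$

*The bound on $G$.* Let $\mathbf U$ consist of the transcript of the $t$ rounds, followed by Alice's $N_t$ remaining signs (coin flips after an abort). The same estimates give $I(\mathbf U;Z^N)\le d(\mathbf U|Z^N)\to0$. Keeping only the last term of the first sum in (3), and using (10), we obtain

$$\Delta(\mathbf U)\ge(1-o(1))N_t\Big(1-h\big(\tfrac{1+\rho_t}2\big)\Big)-o(1)=(1-o(1))\frac{N\rho^2}{2\ln2}.$$

Since $G\ge\Delta(\mathbf U)/N$ and $I(A;B)=(1+o(1))\rho^2/(2\ln2)$, the claim follows. ∎
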